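# Real Recurrence Features under Gaussian Noise: Sharp Eigenvalue Bounds for an Arbitrary Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is often interpreted through the eigenvalues of its recurrent matrix, with real eigenvalues read as exponential decay and conjugate pairs as oscillation. Fitted networks mostly show the second type, and the available explanation treats the matrix as pure noise. This paper studies $A+G$, where $A$ is an arbitrary real $d\times d$ matrix and $G$ has independent standard Gaussian entries. The mean density of real eigenvalues is shown never to exceed $1/\sqrt{2\pi}$, a value attained in every dimension. All higher correlation functions of the real eigenvalues are also bounded, with optimal constants in the limit of coinciding points. When $\|A\|=O(\sqrt d)$, the probability that a fixed positive fraction of the spectrum is real is at most $e^{-cd^2}$ for large $d$. For a recurrent model with observed states, Gaussian errors and a well-conditioned design, the least squares estimate from $N=o(d^2)$ independent transitions therefore has a vanishing proportion of real eigenvalues, for every true matrix of bounded norm. For complex Gaussian noise, the same argument bounds the density of all eigenvalues by $1/\pi$ and gives a minimum gap bound of the optimal order $d^{-1/4}$, with no condition on $A$.

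*Keywords*: Ginibre ensemble, Minami estimate, real eigenvalue, recurrence feature, Wegner estimate

## 1 Introduction

Interpretation is a main obstacle to the use of recurrent neural networks (RNNs) in statistics. Cai et al. (2026) address it through *recurrence features*, the elementary dynamics attached to the real Jordan blocks of the recurrent matrix. A real eigenvalue gives a feature of Type R, and a conjugate pair gives one of Type C. In their experiments, trained networks concentrate on first-order features, and Type C outnumbers Type R. These findings support the $2\times2$ blocks of their ParaRNN architecture.

Their explanation for the prevalence of Type C uses a matrix with independent centered Gaussian entries, known as the real Ginibre ensemble. Such a matrix has about $\sqrt{2d/\pi}$ real eigenvalues (Edelman et al., 1994), and its whole spectrum is real with probability $2^{-d(d-1)/4}$ (Edelman, 1997). Its correlation functions are known exactly (Forrester and Nagao, 2007; Borodin and Sinclair, 2009), and the asymptotic count persists under moment matching (Tao and Vu, 2015). A fitted matrix, however, contains a signal as well as noise. Exact results are available for special signals, such as a symmetric Gaussian matrix (Efetov, 1997; Byun et al., 2023). They leave open whether a majority of Type C features says anything about a general signal.

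The question calls for eigenvalue bounds that are uniform over the mean of a random matrix. Bounds on the density are called Wegner estimates, and bounds on clusters are called Minami estimates. Aizenman et al. (2017) obtain both at the optimal order for Hermitian Gaussian perturbations. Without symmetry the problem is harder, since the mean may be highly non-normal. Banks et al. (2020, 2023) and Jain et al. (2020) bound eigenvalue gaps with polynomial losses in the dimension. Erdős and Ji (2024) prove a Wegner estimate in the complex plane for general noise distributions, up to a factor $d^{o(1)}$. The sharp constant $1/\pi$ is known for the infinite-dimensional free analogue of complex noise (Belinschi et al., 2024).

This paper shows that, in each finite dimension, no mean produces a higher density of real eigenvalues, or of tight clusters of them, than the Ginibre ensemble has at the origin. The proof starts from the deflation formula of Edelman et al. (1994) and bounds it by an inequality between matrix Bessel functions of consecutive sizes. That inequality splits a zonal polynomial series by the number of parts, a device used by Letac and Massam (2018) for noncentral Wishart laws. A second argument, based on $2\times2$ rotations of a Schur basis, passes from coinciding to distinct eigenvalues.

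There are three contributions: (i) sharp density and cluster bounds, and a tail bound, are proved for the real eigenvalues of a Gaussian matrix with any mean; (ii) for observed states and Gaussian errors, least squares is shown to need $N\gtrsim d^2$ transitions before Type R features can form a positive proportion of its output; (iii) optimal density and gap bounds are obtained for complex Gaussian matrices with any mean. Section 2 sets up the problem, Sections 3–5 state these results in order, and Section 6 discusses their scope. The proofs are in the Supplementary Material.

## 2 Motivation

### 2.1 Recurrence Features and Real Eigenvalues

A recurrent layer has the form $h_t=\sigma_h(W_hh_{t-1}+W_xx_t+b)$, with recurrent matrix $W_h\in\mathbb R^{d\times d}$. Write $N_{\mathbb R}(W_h)$ for its number of real eigenvalues. If $W_h$ has a density, its eigenvalues are almost surely simple and nonzero. It then has $N_{\mathbb R}$ features of Type R and $(d-N_{\mathbb R})/2$ of Type C, all of first order.

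Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $s_{\min}$ is the least singular value. The letters $c,C$ denote positive absolute constants, which may change from line to line. For a real matrix $W$, let
$$\mathcal I(W)=\{v^\top Wv: v\in\mathbb R^d,\ \|v\|=1\}.$$
This is an interval, and its length $w(W)$ is at most $2\|W\|$. In Sections 2–4, $G$ is a $d\times d$ matrix of independent $N(0,1)$ entries.

### 2.2 Estimated Recurrent Matrices

Gaussian matrices with nonzero mean arise directly in estimation. Consider
$$y_i=W_hh_i+W_xx_i+b+\varepsilon_i,\qquad 1\le i\le N, \tag{1}$$
where $(y_i,h_i,x_i)$ are observed. This describes one transition from each of $N$ independent sequences of a linear RNN with observed states, or of a vector autoregression. It also covers an invertible activation when the noise enters before the activation. Let $\tilde h_i$ be the residuals from regressing $h_i$ on $(x_i,1)$, and put $S=\sum_i\tilde h_i\tilde h_i^\top$.

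**Assumption 1.** The regressors are fixed or conditioned on. Given them, the errors are independent $N(0,\sigma^2I_d)$ vectors. The eigenvalues of $S/N$ lie in $[s_-^2,s_+^2]$ for some $0<s_-\le s_+$.

The least squares estimator then has the exact distribution
$$\widehat W_h\overset{d}{=}W_h+\sigma GS^{-1/2}. \tag{2}$$
Its eigenvalues are the roots of $\det(A+G-xO)$, where $O=S^{1/2}/\sigma$ and $A=W_hO$. The first theorem below is therefore stated for such matrix pencils.

## 3 Real Eigenvalues under Gaussian Perturbation

### 3.1 Density Bound

The mean density of a random set of points is the function whose integral over a set gives the expected number of points in it.

**Theorem 1 (Wegner estimate).** *Let $d\ge1$ and $A,O\in\mathbb R^{d\times d}$, with $O$ invertible. The real roots of $\det(A+G-xO)$ have a continuous mean density $\rho$, and*
$$\rho(x)\le\frac{\|O\|}{\sqrt{2\pi}}\exp\Big\{-\tfrac12\big(s_{\min}(A-xO)-\sqrt d\big)_+^2\Big\}.$$
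*Equality holds at $x$ when $O=I$ and $A=xI$.*

In particular, the combined density of all real eigenvalues of $A+G$ never exceeds the peak density of a single standard Gaussian variable. Integration gives a bound on their number.

**Corollary 1.** *For every $W\in\mathbb R^{d\times d}$ and $\sigma>0$,*
$$\mathbb E\,N_{\mathbb R}(W+\sigma G)\le\sqrt{\frac{2d}{\pi}}+\frac{w(W)}{\sigma\sqrt{2\pi}}+1 .$$

At $W=0$ the exact value is $\sqrt{2d/\pi}+1/2+o(1)$ (Edelman et al., 1994), so the bound loses only an additive constant there. By conditioning, the corollary also applies to any random $W$ independent of $G$, with $\mathbb E\,w(W)$ in place of $w(W)$.

### 3.2 Cluster Bounds

A Type R feature of order $k$ requires $k$ real eigenvalues to coincide. The next theorem quantifies how rarely they come close to doing so. Let $\rho_k$ be the mean density of ordered $k$-tuples of distinct real eigenvalues of $A+G$. For $g\sim N(0,1)$, define
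$$\Delta(x_1,\dots,x_k)=\prod_{i<j}(x_j-x_i),\qquad a_k=\prod_{j=1}^{k-1}\frac1{\sqrt{2\pi}\,\mathbb E|g|^j}.$$

**Theorem 2 (Minami estimates).** *Let $A\in\mathbb R^{d\times d}$ and $1\le k\le d$. Then $\rho_k=|\Delta|F_k$ for a continuous function $F_k$ with the following properties.*

*(i) $F_k(x,\dots,x)\le a_k\rho_1(x)\le a_k/\sqrt{2\pi}$, with equality throughout when $A=xI$.*

*(ii) If $x_1,\dots,x_k$ lie within distance $r$ of their average, then*
$$F_k(x_1,\dots,x_k)\le a_k\big(2e^{64r^2}\big)^{k-1}\prod_{j=1}^k\rho_1(x_j)^{1/k}.$$

**Corollary 2.** *For $0<\epsilon\le1$, the expected number of sets of $k$ real eigenvalues of $A+G$ with diameter at most $\epsilon$ is at most*
$$C_k\,\epsilon^{(k-1)(k+2)/2}\,\mathbb E\,N_{\mathbb R}(A+G),$$
*where $C_k$ depends only on $k$.*

These bounds hold even when $A$ consists of large Jordan blocks with arbitrarily large entries.

### 3.3 Tail Bound

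The constants $a_k$ decay fast enough to control the upper tail of $N_{\mathbb R}$.

**Theorem 3.** *Let $W\in\mathbb R^{d\times d}$, $\sigma>0$ and $L=\sqrt d+w(W)/\sigma$. Then*
$$\mathbb P\{N_{\mathbb R}(W+\sigma G)\ge tL\}\le e^{-ct^4}\qquad\text{for all }t\ge C.$$
*Consequently, if the law of a random matrix $M$ has Kullback–Leibler divergence at most $\mathcal K$ relative to the law of $W+\sigma G$, then $\mathbb E\,N_{\mathbb R}(M)\le CL(1+\mathcal K)^{1/4}$.*

Consider the usual scaling $\|W\|\le1$ and $\sigma=d^{-1/2}$. For fixed $\alpha>0$ and large $d$, the probability of at least $\alpha d$ real eigenvalues is at most $e^{-c\alpha^4d^2}$. The power $d^2$ is optimal, in view of Edelman's formula. This extends the probability bound in Proposition 2 of Cai et al. (2026) to every such mean and every positive fraction, with an unspecified constant in the exponent. In the same scaling, Type C dominates under any law with $\mathcal K=o(d^2)$.

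## 4 Statistical Implications

### 4.1 Feature Types of the Least Squares Estimator

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) For every $W_h$,*
$$\mathbb E\,N_{\mathbb R}(\widehat W_h)\le\frac{s_+}{s_-}\Big(\sqrt{\frac{2d}\pi}+1\Big)+\frac{s_+\,w(W_h)}{\sigma\sqrt{2\pi}}\sqrt N .$$
*Hence, if $\sigma,s_\pm$ are fixed, $d\to\infty$ and $N=o(d^2)$, then $\mathbb E\,N_{\mathbb R}(\widehat W_h)/d\to0$ uniformly over $\|W_h\|\le1$.*

*(ii) Let $W_h=\operatorname{Diag}(1,\dots,d)/(2d)$. If $\sigma,s_\pm$ are fixed, $d\to\infty$ and $N/(d^2\log^3d)\to\infty$, then $\mathbb P\{N_{\mathbb R}(\widehat W_h)=d\}\to1$.*

Part (ii) shows that the threshold $d^2$ is sharp up to logarithms. By (2), the estimator is consistent in operator norm once $N/d\to\infty$. In the whole range $d\ll N\ll d^2$ it is therefore accurate, and yet almost all its features are of Type C. This holds even when the true matrix is symmetric and has no such feature. In this range, a count of feature types alone does not establish that the data are periodic.

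### 4.2 Testing for Oscillation

Oscillations of appreciable frequency can be detected with far fewer data. For $\kappa\ge1$, let $\mathcal W_\kappa$ consist of the matrices $B\Lambda B^{-1}$ with $B$ real, $\Lambda$ real diagonal and $\|B\|\|B^{-1}\|\le\kappa$. Consider testing $W_h\in\mathcal W_\kappa$ against the alternative that some eigenvalue of $W_h$ has imaginary part at least $\delta$. Neither hypothesis imposes stability or a norm bound. The following benchmark uses only the Bauer–Fike theorem and a standard second moment argument.

**Proposition 1.** *Suppose that Assumption 1 holds with known $\sigma$ and $s_-$, and that $d\ge4$. If $\delta>6\kappa\sigma s_-^{-1}\sqrt{d/N}$, some test has both error probabilities at most $e^{-d/2}$. If $\delta\le c\kappa\sigma s_+^{-1}\sqrt{d/N}$, the two worst-case error probabilities of every test sum to at least $1/2$.*

## 5 Extension to Complex Recurrent Matrices

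Complex Gaussian perturbations are used to regularize diagonalization, and perturbation before diagonalization has been applied to state-space sequence models (Yu et al., 2023). In this section $G$ has independent entries with density $\pi^{-1}e^{-|g|^2}$, and $\rho_k$ refers to all eigenvalues of $A+G$.

**Theorem 5.** *Let $A\in\mathbb C^{d\times d}$ and $1\le k\le d$.*

*(i) $\rho_1(z)\le1/\pi$, with equality when $A=zI$.*

*(ii) $\rho_k=|\Delta|^2F_k$, where $F_k$ satisfies both parts of Theorem 2 with $a_k=\prod_{j=1}^{k-1}(\pi j!)^{-1}$ and with $\pi$ in place of $\sqrt{2\pi}$.*

*(iii) For every $\epsilon>0$, the probability that two eigenvalues of $A+G$ lie within distance $\epsilon$ is at most $Cd\epsilon^4$.*

Thus, for any $W$, the minimum gap of $W+\delta d^{-1/2}G$ is at least $t\delta d^{-3/4}$ with probability at least $1-Ct^4$. The order $\delta d^{-3/4}$ is attained at $W=0$ (Shi and Jiang, 2012).

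## 6 Conclusion and Discussion

The scarcity of real eigenvalues in the Ginibre ensemble survives the addition of any signal of comparable norm, and its peak density is an upper bound for all signals. This explains how Type C features can dominate an estimated recurrent matrix regardless of the truth. It also suggests reporting the sizes of imaginary parts, and not only their number.

Three questions remain. First, the sharp constants rely on Gaussian invariance, and it is open whether Theorem 1 holds up to a constant factor for independent entries with bounded densities. Second, the density and cluster bounds for real noise do not cover the non-real eigenvalues. Finally, Section 4 assumes observed states and independent transitions. Networks trained with latent states are covered only when the divergence in Theorem 3 can be bounded.

---

# Supplementary Material

Section A contains five auxiliary lemmas. Section B proves the results of Sections 3 and 5, and Section C proves those of Section 4.

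## A Auxiliary Lemmas

The real and complex cases are treated together. Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. A standard Gaussian $g\in\mathbb F$ has density $\varphi_0e^{-\beta|g|^2/2}$, where $\varphi_0=(\beta/2\pi)^{\beta/2}$. Put $m_p=\mathbb E|g|^p$, and let $G_n$ be an $n\times n$ matrix of independent copies of $g$. "Haar" refers to the orthogonal group if $\beta=1$ and to the unitary group if $\beta=2$.

For an $n\times n$ matrix $H\succeq0$, define
$$D_p(H)=\mathbb E|\det(H^{1/2}+G_n)|^p,$$
with the value $1$ when $n=0$. By invariance, $D_p(H)$ depends only on the eigenvalues of $H$, and $\mathbb E|\det(B+G_n)|^p=D_p(B^*B)$ for every square $B$.

The symbol $\mathbb E_v$ denotes an average over a Haar matrix $(v,V)$, where $v$ is its first column. Let $\gamma_n$ be $\varphi_0^n$ times the volume of the projective space of $\mathbb F^n$. That volume is $\pi^{n/2}/\Gamma(n/2)$ for $\beta=1$ and $\pi^{n-1}/(n-1)!$ for $\beta=2$. The corresponding values of $\mathbb E|\det G_{n-1}|^\beta$ are $2^{(n-1)/2}\Gamma(n/2)/\sqrt\pi$ and $(n-1)!$. In both cases,
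$$\gamma_n\,\mathbb E|\det G_{n-1}|^\beta=\varphi_0. \tag{A.1}$$

The first lemma is the change of variables of Edelman et al. (1994), written for a general mean.

**Lemma A.1 (Deflation).** *Let $A,O\in\mathbb F^{n\times n}$, with $O$ invertible. The roots in $\mathbb F$ of $\det(A+G_n-zO)$ have mean density*
$$\rho(z)=\gamma_n\,\mathbb E_v\Big[\|Ov\|^\beta e^{-\beta\|(A-zO)v\|^2/2}\;\mathbb E\big|\det\{U^*(A-zO)V+G_{n-1}\}\big|^\beta\Big], \tag{A.2}$$
*where $U$ is an isometry onto $(Ov)^\perp$. Suppose that $O=I$, take $U=V$, and weight each root by a nonnegative measurable function of that root and the remaining eigenvalues. Then (A.2) holds with the weight inserted in the inner expectation, evaluated at $z$ and the eigenvalues of $V^*AV+G_{n-1}$.*

*Proof.* Consider triples $(z,[v],Y)$, where $z\in\mathbb F$, $[v]$ is a line with unit vector $v$, and $Yv=0$. Map such a triple to $M=zOvv^*+Y$. For almost every $M$, its preimages correspond bijectively to the roots in $\mathbb F$ of $\det(M-zO)$.

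Varying $Y$ alone changes $MV$ isometrically and leaves $Mv$ fixed. Differentiating $Mv=zOv$ gives
$$(dM)v=Ov\,dz-(M-zO)\,dv,\qquad dv\in v^\perp .$$
The Jacobian is therefore
$$|\det(Ov,\,(M-zO)V)|^\beta=\|Ov\|^\beta|\det U^*(M-zO)V|^\beta.$$
The density of $A+G_n$ at $M$ is $\varphi_0^ne^{-\beta\|(A-zO)v\|^2/2}$ times the Gaussian density of $MV$, which has mean $AV$. The area formula gives (A.2). When $O=I$, the remaining eigenvalues of $M$ are those of $V^*MV$, which gives the weighted version. ∎

**Lemma A.2.** *Let $p\ge1$, and let $0\preceq H\preceq H'$ be $n\times n$. Then $D_p(H)\le D_p(H')$. Moreover, $D_p(tH)\le t^{pn/2}D_p(H)$ for $t\ge1$.*

*Proof.* The function $\mathbb E|\det\{\operatorname{Diag}(s_1,\dots,s_n)+G_n\}|^p$ is even in each $s_i$ by invariance. It is convex in each $s_i$, because the determinant is affine in $s_i$. Hence it is nondecreasing in $|s_i|$, and Weyl's monotonicity theorem gives the first claim.

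By multilinearity, $\det(H^{1/2}+t^{-1/2}G_n)$ is the conditional expectation of $\det\{H^{1/2}+t^{-1/2}G_n+(1-1/t)^{1/2}G_n'\}$, where $G_n'$ is an independent copy. Jensen's inequality gives the second claim. ∎

For an $n\times n$ matrix $Y$ and a Haar matrix $Q$, define the matrix Bessel function
$$\mathcal B_n(YY^*)=\mathbb E\exp(\beta\operatorname{Re}\operatorname{tr}QY),\qquad \mathcal B_0=1.$$

**Lemma A.3.** *For every $n\times n$ matrix $Z\succeq0$, $\ \mathbb E_v\,\mathcal B_{n-1}(V^*ZV)\le\mathcal B_n(Z)$.*

*Proof.* We use the following properties of the zonal polynomials $C_\lambda$ over $\mathbb F$; see James (1964) for both fields and Muirhead (1982, Chapter 7) for the real field. Here $\lambda$ is a partition with $\ell(\lambda)$ parts, and $(a)_\lambda=\prod_i(a-\beta(i-1)/2)_{\lambda_i}$ is a product of rising factorials.

1. For $Z\succeq0$, $C_\lambda(Z)$ is nonnegative and depends only on the nonzero eigenvalues of $Z$.
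2. The Bessel function has the expansion
$$\mathcal B_n(Z)=\sum_{\ell(\lambda)\le n}\frac{(\beta^2/4)^{|\lambda|}}{|\lambda|!}\,\frac{C_\lambda(Z)}{(\beta n/2)_\lambda}.$$
3. For $P,Z\succeq0$ and Haar $Q$, $\ \mathbb E\,C_\lambda(PQ^*ZQ)=C_\lambda(P)C_\lambda(Z)/C_\lambda(I_n)$.
4. $C_\lambda(I_n)=c_\lambda(\beta n/2)_\lambda$, where $c_\lambda>0$ does not depend on $n$.

Take $P=I_{n-1}\oplus0$. For $\ell(\lambda)\le n-1$, properties 1, 3 and 4 give
$$\frac{\mathbb E_v\,C_\lambda(V^*ZV)}{(\beta(n-1)/2)_\lambda}=\frac{C_\lambda(Z)}{(\beta n/2)_\lambda}.$$
Thus $\mathbb E_v\mathcal B_{n-1}(V^*ZV)$ is the series for $\mathcal B_n(Z)$ without the terms that have $\ell(\lambda)=n$. Those terms are nonnegative. ∎

The next lemma is the main estimate. It bounds one deflation step for every power of the determinant.

**Lemma A.4.** *For every $n\times n$ matrix $H\succeq0$ and every $p\ge0$,*
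$$\gamma_n\,\mathbb E_v\big[e^{-\beta v^*Hv/2}D_{p+\beta}(V^*HV)\big]\le\frac{\varphi_0}{m_p}D_p(H), \tag{A.3}$$
*with equality when $H=0$.*

*Proof.* Shift the Gaussian measure and average over left multiplication by a Haar matrix. This gives
$$D_p(H)=e^{-\beta\operatorname{tr}H/2}\,\mathbb E\big[|\det G_n|^p\,\mathcal B_n(G_nHG_n^*)\big]. \tag{A.4}$$
Apply (A.4) to $V^*HV$, and use $v^*Hv+\operatorname{tr}V^*HV=\operatorname{tr}H$. The left side of (A.3) becomes
$$\gamma_ne^{-\beta\operatorname{tr}H/2}\,\mathbb E\big[|\det G_{n-1}|^{p+\beta}\,\mathcal B_{n-1}(G_{n-1}V^*HVG_{n-1}^*)\big].$$

Let $X$ be an $(n-1)\times n$ standard Gaussian matrix. When the law of $G_{n-1}$ is reweighted by $|\det G_{n-1}|^\beta$, the matrix $G_{n-1}V^*$ has the law of $X$. Indeed, both laws are right invariant, and the $(n-1)$-dimensional Wishart densities with $n$ and $n-1$ degrees of freedom differ by a constant multiple of $\det^{\beta/2}$. By (A.1), the last display equals
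$$\varphi_0e^{-\beta\operatorname{tr}H/2}\,\mathbb E\big[\det(XX^*)^{p/2}\,\mathcal B_{n-1}(XHX^*)\big].$$

Append an independent Gaussian row to $X$ to form $G_n$. Then $|\det G_n|=|g|\det(XX^*)^{1/2}$, with $g$ standard Gaussian and independent of $X$. Also, $XHX^*$ is the leading $(n-1)\times(n-1)$ block of $G_nHG_n^*$. Left multiplication of $G_n$ by an independent Haar matrix preserves both its law and $|\det G_n|$. The expression therefore equals
$$\frac{\varphi_0}{m_p}e^{-\beta\operatorname{tr}H/2}\,\mathbb E\big[|\det G_n|^p\;\mathbb E_v\,\mathcal B_{n-1}(V^*G_nHG_n^*V)\big].$$
Lemma A.3 and (A.4) now give (A.3). When $H=0$, all the Bessel factors equal one, so equality holds. ∎

**Lemma A.5.** *Fix $Y\in\mathbb F^{2\times2}$ and write $R^*YR=(b_{ij})$. Let $R$ have density proportional to $e^{\beta|b_{12}|^2/2}$ with respect to Haar measure, and put $y=(b_{11}-b_{22})/2$. Then $\mathbb E\,e^{\beta|y|^2/4}\le2^\beta$.*

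*Proof.* We may assume that $\operatorname{tr}Y=0$. In the real case, under Haar measure,
$$R^*YR=\pm\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}+s\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix},$$
where $\omega,s\ge0$ are fixed and $\theta$ is uniform and independent of the sign. Hence $y=s\sin\theta$ and $b_{12}^2=\omega^2+s^2-y^2\pm2\omega s\cos\theta$.

In the complex case, expand $Y$ in the Pauli matrices with coefficient vector $p+iq$, where $p,q\in\mathbb R^3$. Conjugation by a Haar matrix rotates $p$ and $q$ by a common Haar rotation. Thus, for a uniform unit vector $e\in\mathbb R^3$,
$$y=(p+iq)\cdot e,\qquad |b_{12}|^2=\|p\|^2+\|q\|^2-|y|^2+2(p\times q)\cdot e .$$
Use a polar angle $\theta$ measured from an axis orthogonal to $p$ and $q$, and condition on the azimuth.

In both cases, fold $\theta$ into $[0,\pi/2]$. For some constants $s,a\ge0$, we then have $|y|=s\sin\theta$, and the density of $\theta$ is proportional to
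$$(\sin\theta)^{\beta-1}e^{-\beta s^2\sin^2\theta/2}\cosh(a\cos\theta).$$
The last factor decreases in $\theta$, while $e^{\beta|y|^2/4}$ increases. By Chebyshev's association inequality, removing that factor can only increase the expectation. Finally, $\sqrt2\sin(\theta/2)\le\sin\theta\le2\sin(\theta/2)$ on $[0,\pi/2]$. The substitution $\theta'=\theta/2$ then gives
$$\int_0^{\pi/2}(\sin\theta)^{\beta-1}e^{-\beta s^2\sin^2\theta/4}\,d\theta\le2^\beta\int_0^{\pi/2}(\sin\theta')^{\beta-1}e^{-\beta s^2\sin^2\theta'/2}\,d\theta',$$
which is the required bound. ∎

## B Proof of Theoretical Results in Sections 3 and 5

### B.1 Proof of Theorem 1, Theorem 5(i) and Corollary 1

The density (A.2) is continuous by dominated convergence. Put $H=(A-zO)^*(A-zO)$. The Gram matrix of $U^*(A-zO)V$ is at most $V^*HV$. Hence Lemma A.2 gives
$$\rho(z)\le\|O\|^\beta J(H),\qquad J(H)=\gamma_d\,\mathbb E_v\big[e^{-\beta v^*Hv/2}D_\beta(V^*HV)\big].$$
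Lemma A.4 with $p=0$ shows that $J(H)\le\varphi_0$ for every $H\succeq0$. When $O=I$ and $A=zI$, (A.1) and (A.2) give $\rho(z)=\varphi_0$.

It remains to obtain the exponential factor. Suppose that $s=s_{\min}(A-zO)>\sqrt d$, and let $H_1=H-(s^2-d)I$. Then $H_1\succeq0$ and $H\preceq(s^2/d)H_1$. By Lemma A.2 and the inequality $\log u\le u-1$ applied to $u=s/\sqrt d$,
$$J(H)\le e^{-\beta(s^2-d)/2}\big(s/\sqrt d\big)^{\beta d}J(H_1)\le\varphi_0\,e^{-\beta(s-\sqrt d)^2/2}.$$
This proves Theorem 1 and Theorem 5(i).

Now let $\mathbb F=\mathbb R$ and $A=WO$. Since $\|(W-xI)v\|\ge|v^\top Wv-x|$ for unit $v$, we have
$$s_{\min}(A-xO)\ge s_{\min}(O)\operatorname{dist}(x,\mathcal I(W)).$$
Integrating Theorem 1 over $x$ gives
$$\mathbb E\,N_{\mathbb R}(W+GO^{-1})\le\frac{\|O\|}{\sqrt{2\pi}}\Big\{w(W)+\frac{2\sqrt d+\sqrt{2\pi}}{s_{\min}(O)}\Big\}. \tag{B.1}$$
Corollary 1 is the case $O=I/\sigma$. ∎

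### B.2 Proof of Theorem 2 and Theorem 5(ii)

In both fields, $a_k=\prod_{j=1}^{k-1}\varphi_0/m_{\beta j}$. The proof has four steps.

**Step 1 (A formula for $F_k$).** Apply the weighted form of Lemma A.1 successively to $z_1,\dots,z_k$. When $z_j$ is removed, the determinant factor produced by each earlier $z_i$ splits into $|z_j-z_i|^\beta$ times the same factor for the smaller matrix. The successive vectors $v$ form the first $k$ columns of a Haar matrix $Q$.

Write $B=Q^*AQ=(b_{ij})$, with blocks $B_{11},B_{12},B_{21},B_{22}$, where $B_{11}$ is $k\times k$. We obtain $\rho_k=|\Delta|^\beta F_k$, with
$$F_k(z_1,\dots,z_k)=\Big(\prod_{j=0}^{k-1}\gamma_{d-j}\Big)\,\mathbb E\Big[e^{-\frac\beta2\sum_{j\le k}\left(|b_{jj}-z_j|^2+\sum_{i>j}|b_{ij}|^2\right)}\prod_{j=1}^k|\det(B_{22}+G_{d-k}-z_jI)|^\beta\Big]. \tag{B.2}$$
This function is continuous. It is also symmetric, because $\rho_k$ is symmetric almost everywhere.

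**Step 2 (Coinciding points).** Let $k<d$. In the formula for $F_{k+1}(z,\dots,z)$, condition on the first $k$ columns of $Q$ and fix a basis of their orthogonal complement. Put $H=(B_{22}-zI)^*(B_{22}-zI)$. By Lemma A.2, the factor contributed by the next column and the determinants is at most
$$\gamma_{d-k}\,\mathbb E_v\big[e^{-\beta v^*Hv/2}D_{\beta(k+1)}(V^*HV)\big].$$
By Lemma A.4, this is at most $(\varphi_0/m_{\beta k})D_{\beta k}(H)$. Comparison with (B.2) gives
$$F_{k+1}(z,\dots,z)\le\frac{\varphi_0}{m_{\beta k}}F_k(z,\dots,z),$$
with equality when $A=zI$. Induction and Section B.1 prove part (i).

**Step 3 (Averaging over the leading block).** Replace $Q$ in (B.2) by $Q(R\oplus I)$, where $R$ is an independent $k\times k$ Haar matrix. This leaves $B_{22}$ and $\|B_{21}\|_{\mathrm F}$ unchanged. Fix $Q$, let $b_{ij}$ now denote the entries of $R^*B_{11}R$, and define
$$\psi(z_1,\dots,z_k)=\mathbb E_R\exp\Big\{-\frac\beta2\Big(\sum_{j}|b_{jj}-z_j|^2+\sum_{j<i\le k}|b_{ij}|^2\Big)\Big\}.$$

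Let $z_0$ be the average of the $z_j$, and put $t_j=\sum_{i\le j}(z_i-z_0)$. The Steinitz lemma states that vectors in $\mathbb R^\beta$ with norms at most $r$ and sum zero can be ordered so that every partial sum has norm at most $\beta r$ (Grinberg and Sevast'yanov, 1980). Since $F_k$ is symmetric, we may assume that $|t_j|\le\beta r$ for all $j$. We claim that
$$\psi(z_1,\dots,z_k)\le\big(2e^{64r^2}\big)^{k-1}\prod_{j=1}^k\psi(z_j,\dots,z_j)^{1/k}. \tag{B.3}$$

Let $\tau=\operatorname{tr}B_{11}/k$, which does not depend on $R$. Then
$$\sum_j|b_{jj}-z_j|^2=\sum_j|b_{jj}-\tau|^2+\sum_j|\tau-z_j|^2-2\operatorname{Re}\sum_j\bar z_j(b_{jj}-\tau).$$
The last sum vanishes when all $z_j$ are equal. In general, summation by parts shows that it equals $2\sum_{j<k}\bar t_jy_j$, where $y_j=(b_{jj}-b_{j+1,j+1})/2$. Since $\|R^*B_{11}R-\tau I\|_{\mathrm F}$ does not depend on $R$, it follows that
$$\frac{\psi(z_1,\dots,z_k)}{\prod_j\psi(z_j,\dots,z_j)^{1/k}}=\mathbb E_\nu\exp\Big(2\beta\operatorname{Re}\sum_{j<k}\bar t_jy_j\Big), \tag{B.4}$$
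where $\nu$ is the probability measure whose Haar density is proportional to $\exp(\frac\beta2\sum_{i<j\le k}|b_{ij}|^2)$.

Consider the indices $j<k$ of one parity. The pairs $(j,j+1)$ are disjoint. Represent a Haar matrix as $R=R'T$, where $R'$ is Haar and $T$ is block diagonal, with an independent Haar $2\times2$ block on each pair and ones elsewhere on the diagonal. Conjugation by $T$ preserves the Frobenius norm of every block above the block diagonal. Therefore, given $R'$, the density of $\nu$ depends on $T$ only through $\prod_je^{\beta|b_{j,j+1}|^2/2}$, taken over the chosen indices. These $y_j$ are thus conditionally independent, and each has a law covered by Lemma A.5.

Using $4|t||y|\le|y|^2/4+16|t|^2$, we obtain
$$\mathbb E_\nu\exp\Big(4\beta\sum_{j}|t_j||y_j|\Big)\le\prod_j2^\beta e^{16\beta|t_j|^2},$$
where $j$ ranges over either parity class. By the Cauchy–Schwarz inequality, (B.4) is at most $(2^{\beta/2}e^{8\beta^3r^2})^{k-1}$. This proves (B.3).

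**Step 4 (Distinct points).** For fixed $Q$, Hölder's inequality gives
$$\mathbb E\prod_j|\det(B_{22}+G_{d-k}-z_jI)|^\beta\le\prod_j\big\{\mathbb E|\det(B_{22}+G_{d-k}-z_jI)|^{\beta k}\big\}^{1/k}.$$
Insert this bound and (B.3) into (B.2), and apply Hölder's inequality to the average over $Q$. The result is
$$F_k(z_1,\dots,z_k)\le\big(2e^{64r^2}\big)^{k-1}\prod_jF_k(z_j,\dots,z_j)^{1/k}.$$
Part (ii) now follows from part (i). ∎

### B.3 Proof of Corollary 2 and Theorem 5(iii)

On tuples of diameter at most $\epsilon\le1$, Section B.2 and the arithmetic–geometric mean inequality give
$$\rho_k\le C_k\,\epsilon^{\beta k(k-1)/2}\sum_j\rho_1(z_j).$$
In the $j$-th term, integration over the other $k-1$ variables contributes at most $C_k\epsilon^{\beta(k-1)}$. The expected number of such tuples is therefore at most $C_k\,\epsilon^{\beta(k-1)(k+2)/2}\int\rho_1$.

For $\beta=1$ this is Corollary 2. For $\beta=k=2$ we have $\int\rho_1=d$, and Markov's inequality gives Theorem 5(iii) for $\epsilon\le1$. The case $\epsilon>1$ is trivial once $C\ge1$. ∎

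### B.4 Proof of Theorem 3

By scaling, take $\sigma=1$. Let $N(I)$ count the real eigenvalues of $W+G$ in a set $I$.

**Step 1 (One interval).** Stirling's formula gives $m_j\ge(cj)^{j/2}$. By convexity of $u\log u$, it follows that $a_k\le(C/k)^{k(k-1)/4}$. Let $I$ be an interval of length at most $\ell$, where $\ell^2\le\eta k$, $k\ge2$ and $\eta\le1$. Theorems 1 and 2 give
$$\mathbb E\binom{N(I)}k\le\frac{\ell^k}{k!}\Big(\frac{C\ell^2}k\Big)^{k(k-1)/4}\big(2e^{64\ell^2}\big)^{k-1}\le(C\eta^{1/4})^{k(k-1)}.$$
For $k>d$ the left side is zero. Fix a sufficiently small absolute constant $\eta$. Then
$$\mathbb E\binom{N(I)}k\le e^{-k^2}\qquad\text{whenever }k\ge2\text{ and }\ell^2\le\eta k. \tag{B.5}$$

**Step 2 (The central interval).** We may assume that $tL\le d$, which implies $t\le L$. Let $\mathcal J$ be the set of points within distance $3L$ of $\mathcal I(W)$. Its length is at most $7L$.

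Put $\theta=\eta/64$ and $\ell=\theta t\le L$. Divide $\mathcal J$ into $q=\lceil7L/\ell\rceil\le8L/\ell$ intervals $I_1,\dots,I_q$ of length at most $\ell$, and let $k=\lfloor tL/(4q)\rfloor$. If $\theta t^2\ge64$, then $k\ge2$ and $k\ge\theta t^2/64$. In particular, $\ell^2\le\eta k$.

On the event $N(\mathcal J)\ge tL/2$, we have $N(\mathcal J)\ge2qk$, and hence
$$\sum_{i=1}^q\binom{N(I_i)}k\ge\sum_{i=1}^q\{N(I_i)-k\}\ge q.$$
By (B.5) and Markov's inequality, this event has probability at most $e^{-k^2}\le e^{-ct^4}$.

**Step 3 (Outside the central interval).** Let $j=\lceil tL/4\rceil$. Suppose that at least $j$ real eigenvalues lie to the right of $\mathcal J$. A real Schur decomposition supplies orthonormal vectors $u_1,\dots,u_j$ such that the numbers $u_i^\top(W+G)u_i$ are $j$ of these eigenvalues. Hence $\sum_iu_i^\top Gu_i\ge3Lj$.

The maximum of $\sum_iu_i^\top Gu_i$ over all orthonormal $j$-tuples is a $\sqrt j$-Lipschitz function of $G$ in the Frobenius norm. Its mean is at most $j\,\mathbb E\|G\|\le2j\sqrt d\le2jL$. Gaussian concentration therefore bounds the probability of the event by
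$$e^{-jL^2/2}\le e^{-tL^3/8}\le e^{-t^4/8}.$$
The same bound holds to the left of $\mathcal J$.

If $N_{\mathbb R}\ge tL$, one of the three events in Steps 2 and 3 occurs. Adjusting the constants proves the tail bound.

Finally, the tail bound implies $\mathbb E\exp\{c'(N_{\mathbb R}(W+G)/L)^4\}\le C$ for an absolute $c'>0$. The Donsker–Varadhan inequality gives $c'\,\mathbb E(N_{\mathbb R}(M)/L)^4\le\mathcal K+\log C$. Jensen's inequality gives the last assertion. ∎

## C Proof of Theoretical Results in Section 4

### C.1 Proof of Theorem 4

Part (i) follows from (2) and (B.1) with $O=S^{1/2}/\sigma$.

For part (ii), put $E=\widehat W_h-W_h$. By (2), with probability tending to one,
$$\max_{i,j}|E_{ij}|\le3\sigma s_-^{-1}\sqrt{(\log d)/N}.$$
Let $z$ lie on one of the lines $\operatorname{Re}z=(j+\frac12)/(2d)$, $0\le j\le d$. Let $\Lambda$ be the diagonal matrix with entries $|z-i/(2d)|$. Then
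$$\|\Lambda^{-1/2}E\Lambda^{-1/2}\|_{\mathrm F}\le\max_{i,j}|E_{ij}|\operatorname{tr}\Lambda^{-1}\le Cd\log d\,\max_{i,j}|E_{ij}|.$$
On the above event this is less than one for large $d$, uniformly in $z$. Hence no eigenvalue of $W_h+tE$ meets these lines for $0\le t\le1$. Each of the $d$ strips between them thus contains exactly one eigenvalue of $\widehat W_h$. That eigenvalue is real, because the spectrum is closed under conjugation. ∎

### C.2 Proof of Proposition 1

**Upper bound.** Let $r=3\sigma s_-^{-1}\sqrt{d/N}$. By (2), $\|\widehat W_h-W_h\|\le r$ except with probability $e^{-d/2}$. Reject when the operator norm distance from $\widehat W_h$ to $\mathcal W_\kappa$ exceeds $r$.

On the event $\|\widehat W_h-W_h\|\le r$, a true null is accepted. On the same event, acceptance implies that $W_h$ is within $2r$ of $\mathcal W_\kappa$. By the Bauer–Fike theorem, every eigenvalue of $W_h$ is then within $2\kappa r<\delta$ of the real line, so the alternative is false.

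**Lower bound.** Let $P$ be a real $2\times2$ rank-one idempotent whose unit eigenvectors form a matrix with condition number $\kappa$. Then $\|P\|=(\kappa+\kappa^{-1})/2$. Write $P=\|P\|\,ef^\top$ with unit vectors $e,f$.

Put $m=\lfloor d/4\rfloor$. Let $u,v\in\mathbb R^{2m}$ be supported on the first and last $m$ coordinates respectively, with independent uniform entries $\pm m^{-1/2}$ there. Padding with zeros to size $d$, define
$$W_0=\tau(I-P)\otimes I_{2m}\in\mathcal W_\kappa,\qquad Y=\theta\,(fe^\top)\otimes(uv^\top-vu^\top),\qquad\theta=\frac{\sigma\sqrt m}{2s_+\sqrt N}.$$
As $\tau\to\infty$, $2m$ eigenvalues of $W_0+Y$ converge to those of $(P\otimes I)Y(P\otimes I)$ on the range of $P\otimes I$. Since $Pfe^\top P=\|P\|P$, the limits include $\pm i\theta\|P\|$. There are finitely many pairs $(u,v)$, so for large $\tau$ every $W_0+Y$ satisfies the alternative whenever $\delta\le\theta\kappa/3$.

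Choose $(W_x,b)$ under the alternative so that the mean of $y_i$ in (1) differs from its null value by $Y\tilde h_i$. A sufficient statistic then has the law of $YS^{1/2}/\sigma+G$, with $Y=0$ under the null. It can be simulated from $s_+\sqrt N\,Y/\sigma+G$ by right multiplication with a contraction and addition of independent noise. It therefore suffices to treat this last observation.

Let $(u',v')$ be an independent copy of $(u,v)$. The inner products $u^\top u'$ and $v^\top v'$ are independent and sub-Gaussian with variance proxy $1/m$. The chi-squared divergence of the mixture from the null thus satisfies
$$1+\chi^2=\mathbb E\exp\Big\{\frac m2(u^\top u')(v^\top v')\Big\}\le\mathbb E\exp\Big\{\frac m8(v^\top v')^2\Big\}\le\Big(\frac34\Big)^{-1/2}.$$
The total variation distance is at most $\sqrt{\chi^2}/2<1/2$. Since $m\ge d/8$, the proposition follows. ∎
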